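\documentclass[preprint,1p,times,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{frontmatter}

\title{Sum-of-Max Partition beyond Trees:\\ A Classification of the Minor-Closed Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sum-of-Max partition problem asks to cut a graph into connected parts of weight at most $w_0$, minimizing the sum over the parts of their largest vertex cost. It has been studied on paths and trees. We classify its approximability on every minor-closed class of graphs, with weights written in binary. If the class misses some $K_{2,t}$ and some crossed ladder, the problem has a fully polynomial time approximation scheme. Otherwise, if the class misses some planar graph, the problem has a $2$-approximation, and every ratio below $3/2$ is NP-hard. In the remaining case, even the ratio $n^{1-\varepsilon}$ is NP-hard.

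The first condition also settles how far the classical tree partition algorithms extend. The fewest-parts, range, min-max and max-min partition problems are solvable exactly in polynomial time on each minor-closed class that satisfies it, and they are NP-hard on every other minor-closed class. The main ingredient is a structural theorem: a minor-closed class satisfies this condition if and only if its graphs have polynomially many minimal edge cuts.
\end{abstract}

\begin{keyword}
Tree Partition \sep Connected Partition \sep Graph Minors \sep Dynamic Programming \sep Minimal Edge Cuts.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Algorithms that cut a weighted tree into light subtrees go back to the 1970s \cite{lukes,kundu}. Many objectives can be optimized on trees in polynomial time, even for exponentially large weights \cite{kundu,maxmin,minmax,ito-tree}. Yet such problems are already NP-hard on series-parallel graphs \cite{ito-tw}. This paper locates the border between these two behaviors.

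Throughout, $G=(V,E)$ is a connected graph with $n$ vertices. Each vertex $v$ has a weight $w_v$ and a cost $s_v$, both nonnegative integers written in binary. A \emph{partition} of $G$ divides $V$ into nonempty \emph{parts} that induce connected subgraphs. A part $C$ has weight $w(C)=\sum_{v\in C}w_v$ and cost $\max_{v\in C}s_v$. The cost of a partition is the total cost of its parts. We consider the following problems.

\begin{description}
\item[Sum-of-Max partition] Given $w_0\geq \max_v w_v$, find a cheapest partition whose parts have weight at most $w_0$ (the Knapsack constraint).
\item[Classical partition problems] These ignore the costs.
\emph{Fewest-parts}: minimize the number of parts under the Knapsack constraint.
\emph{Range}: given $l\leq u$ and $k$, decide whether some partition has $k$ parts, all with weights in $[l,u]$.
\emph{Min-max} and \emph{max-min}: given $k$, find a partition into $k$ parts whose heaviest part is lightest, or whose lightest part is heaviest.
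\end{description}

Jin, Zhang and Zhang \cite{jin} solved Sum-of-Max partition on paths in linear time. For trees, they proved NP-hardness and gave an algorithm polynomial in $n$ and $w_0$. Their dynamic programming handles one unfinished part at a time, which they call the growing component. In other graphs several parts grow simultaneously and compete for vertices, and this competition can encode number partitioning.

It does so in two simple families. One is the complete bipartite graph $K_{2,t}$, in which each of $t$ vertices may join either of two hubs. The other is the \emph{crossed ladder} $L_t$. It consists of $t$ layers of two vertices, with all four edges between consecutive layers and no other edges. Two parts that run through $L_t$ may exchange their vertices in any layer. We prove that, up to taking minors, these are the only obstacles.

\begin{definition}
A minor-closed class of graphs is \emph{tame} if, for some $t$, it contains neither $K_{2,t}$ nor $L_t$.
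\end{definition}

We may always take $t\geq 3$. Since $L_3=K_{2,4}$, the graphs without a $K_{2,4}$ minor form a tame class. It includes all outerplanar graphs, and hence all trees, cacti and ordinary ladders.

\begin{theorem}\label{thm:main}
Let $\G$ be a fixed minor-closed class. Consider Sum-of-Max partition on the connected graphs of $\G$.
\begin{enumerate}
\item If $\G$ is tame, there is a fully polynomial time approximation scheme (FPTAS).
\item If $\G$ is not tame but misses some planar graph, there is a polynomial time $2$-approximation. Every ratio below $3/2$ is NP-hard, even if all costs are $1$.
\item If $\G$ contains all planar graphs, the ratio $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1)$, even if all weights are $1$ and all costs are $0$ or $1$.
\end{enumerate}
\end{theorem}

Every minor-closed class falls into exactly one case, because $K_{2,t}$ is planar. For the classical problems we obtain a dichotomy for exact algorithms.

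\begin{theorem}\label{thm:classical}
Let $\G$ be a fixed minor-closed class. If $\G$ is tame, the fewest-parts, range, min-max and max-min problems are solvable in polynomial time on the connected graphs of $\G$, where $k$ is part of the input. Otherwise, all four are NP-hard on these graphs.
\end{theorem}

Both theorems rest on a statement about graphs alone. A \emph{bond} of $G$ is a partition into two parts. Equivalently, it is a minimal edge cut.

\begin{theorem}\label{thm:bonds}
Let $t\geq 3$. A connected graph with $n$ vertices that has neither $K_{2,t}$ nor $L_t$ as a minor has $n^{O(t^{27})}$ bonds.
\end{theorem}

In contrast, $K_{2,m}$ has at least $2^m$ bonds and $L_m$ has at least $2^{m-1}$ bonds ($m\geq 2$). Thus a minor-closed class has polynomially many bonds exactly when it is tame.

To turn Theorem~\ref{thm:bonds} into an algorithm, we give each growing part a \emph{region} of its own, consisting of that part and some finished parts around it. Once the regions are fixed, the growing parts no longer compete, and each can be treated as in a tree. A part may have exponentially many shapes, but a region is described by a constant number of bonds. The degree of the resulting polynomial depends on the class, and we have not tried to make it small.

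\subsection{Motivations \& Applications}

Suppose that a distribution network is to be divided into connected service zones. Each zone can carry a limited load, and its equipment must meet the highest requirement among its sites. Minimizing the equipment cost is a Sum-of-Max partition problem. A network with backup links is no longer a tree, and loads measured precisely are large numbers. Hence neither a tree algorithm nor a running time polynomial in $w_0$ is adequate.

The classical problems arise in the same way when the zones should have balanced loads, or when a map is divided into connected districts of similar population. Our results identify the minor-closed families of networks on which large numbers cause no difficulty for these tasks.

\subsection{Related work}

For Sum-of-Max partition of a tree, Jin et al.\ \cite{jin} obtained running times $O(w_0n^2)$ for unit weights and $O(w_0^2n^2)$ for integer weights. Their hardness proof uses stars, so the FPTAS in Theorem~\ref{thm:main} cannot in general be made exact unless P$=$NP. Luo, Zhu and Jin \cite{luo} gave an $O(n\log n)$ time algorithm for the variant in which all parts are chains of a rooted tree.

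On trees, the fewest-parts problem was solved by Kundu and Misra \cite{kundu}, the max-min problem by Perl and Schach \cite{maxmin}, the min-max problem by Becker et al.\ \cite{minmax}, and the range problem by Ito et al.\ \cite{ito-tree}. Extensions have been found one graph class at a time. Becker et al.\ showed that the max-min problem is polynomial on ladders \cite{ladder} and NP-hard on grids with three rows \cite{grid}. Buchin and Selbach \cite{buchin} gave polynomial time algorithms on cacti. Ito, Zhou and Nishizeki \cite{ito-tw} gave pseudo-polynomial algorithms for range partition on graphs of bounded treewidth. To our knowledge, no polynomial time algorithm for the range problem was known even on outerplanar graphs.

On the structural side, the closest work is Ding's description of graphs without a large $K_{2,t}$ minor in terms of fans and strips \cite{ding}. The clean intervals of section~\ref{sect:bonds} resemble these pieces, although our proof does not use his theorem. Bounding a dynamic programming by the number of minimal separators is a well-known method, due to Bouchitt\'e and Todinca \cite{bt}. Here bonds play that role.

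\section{A polynomial time algorithm for tame classes}\label{sect:alg}

This section proves the following theorem, assuming Theorem~\ref{thm:bonds}.

\begin{theorem}\label{thm:alg}
Fix $t\geq 3$. Suppose that $G$ has neither $K_{2,t}$ nor $L_t$ as a minor and that all costs are at most $S$. Given $0\leq l\leq u$, we can list all pairs $(k,c)$ such that some partition has $k$ parts, cost $c$, and all weights in $[l,u]$, together with one such partition for each pair. The time is polynomial in the input size and $S$.
\end{theorem}

Graphs that exclude a fixed planar minor have bounded treewidth \cite{rs}, and a tree decomposition of bounded width can then be found in linear time \cite{bodlaender}. As $K_{2,t}$ is planar, we may start from a rooted tree decomposition with $O(n)$ nodes whose bags $Y_x$ have size at most a constant $\kappa$. We may assume that every node has at most two children and that the root bag is a single vertex.

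Let $V_x$ be the union of the bags in the subtree of $x$. We use the following standard facts, where $y$ is a child of $x$. A vertex of $V_y\setminus Y_y$ lies outside $Y_x$ and has all its neighbors in $V_y$. Each edge of $G[V_x]$ lies inside $Y_x$ or inside $V_y$ for some child $y$. The sets $V_y$ of two children intersect only inside $Y_x$.

\subsection{A dynamic programming with one growing part}

The words \emph{growing} and \emph{grown} below are borrowed from \cite{jin}.

\begin{definition}
A \emph{region} at $x$ is a connected set $U\subseteq V_x$ such that $U$ meets $Y_x$ and every component of $G[V_x\setminus U]$ meets $Y_x$.

A \emph{fragment} at $x$ is a partition $f$ of $G[U]$, for a region $U$, in which one part contains $U\cap Y_x$ and all other parts have weights in $[l,u]$. The former part is \emph{growing}, and its weight is denoted by $\omega(f)$. The other parts are \emph{grown}.

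The \emph{signature} of $f$ consists of $U$, the number of grown parts, their total cost, and the cost of the growing part.
\end{definition}

\begin{definition}
A family $\F$ of fragments at $x$ \emph{represents} another such family $\F'$ if the following holds. For each $f\in\F'$ and each real $\delta$ with $\omega(f)+\delta\in[l,u]$, some $g\in\F$ has the same signature as $f$ and satisfies $\omega(g)+\delta\in[l,u]$.
\end{definition}

This relation is transitive. The next lemma restates the interval technique of Ito et al.\ \cite{ito-tree}.

\begin{lemma}\label{lem:prune}
Every family of fragments at $x$ is represented by a subfamily with at most $2n$ fragments per signature. It can be found in polynomial time.
\end{lemma}

\begin{proof}
Fix a signature with region $U$ and $j$ grown parts. Its fragments satisfy $w(U)-ju\leq\omega(f)\leq w(U)-jl$. Cover this range by at most $n$ closed cells of length $u-l$. In each cell, keep one fragment with the smallest $\omega$ and one with the largest.

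Suppose that $\omega(f)\in[l-\delta,u-\delta]$. If this window contained neither value kept in the cell of $f$, the two values would lie on opposite sides of it. They would then differ by more than $u-l$, which is impossible.
\end{proof}

We compute a family $\F_x$ for every node $x$, from the leaves upwards.
\begin{enumerate}
\item For each child $y$, choose at most $\kappa$ fragments from $\F_y$. Also choose some vertices of $Y_x$. The chosen growing parts and the chosen vertices are called \emph{pieces}.
\item Divide the pieces into groups and take the union of each group. Add all grown parts of the chosen fragments. If the resulting sets form a fragment at $x$, call it a \emph{candidate}.
\item Try all choices in steps 1 and 2, and apply Lemma~\ref{lem:prune} to the candidates. The result is $\F_x$.
\end{enumerate}

\begin{lemma}\label{lem:correct}
The family $\F_x$ represents the family of all fragments at $x$.
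\end{lemma}

\begin{proof}
We use induction. By transitivity, it suffices to prove the claim for the candidates. Let $f$ be a fragment at $x$ with region $U$, and let $\omega(f)+\delta\in[l,u]$.

\medskip\noindent\emph{Decomposing $f$.} Fix a child $y$. First observe:
\begin{quote}
$(*)$ If $D\subseteq V_x$ is connected and meets $Y_x$, then every component of $G[D\cap V_y]$ meets $Y_y$.
\end{quote}
Indeed, a component missing $Y_y$ has no neighbor outside $V_y$, so it equals $D$. But it misses $Y_x$.

For each part $C$ of $f$, consider the components of $G[C\cap V_y]$. Call those meeting $Y_y$ \emph{seeds}. There are at most $\kappa$ seeds. A component that is not a seed is, by the argument just given, an entire grown part of $f$.

Start with one set per seed, and repeatedly add one of these grown parts to a set adjacent to it. By $(*)$ with $D=U$, every such part is eventually added. This divides $U\cap V_y$ into connected sets $U_1,\ldots,U_j$, each containing one seed.

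The set $V_y\setminus U_i$ is the union of the other sets $U_h$ and the components of $G[V_y\setminus U]$. The former meet $Y_y$. So do the latter, by $(*)$ applied to the components of $G[V_x\setminus U]$. Therefore $U_i$ is a region at $y$. Its seed and its grown parts form a fragment at $y$.

Do this for each child, and choose all vertices of $U\cap Y_x$. Then $f$ arises as in steps 1 and 2, except that the child fragments need not belong to the families $\F_y$.

Link two pieces of the same group if they share a vertex of $Y_x$, or if they are adjacent chosen vertices. These links connect each group. This is because the union of the group is connected, each of its edges lies inside a seed or inside $Y_x$, and different pieces overlap only in $Y_x$.

\medskip\noindent\emph{Replacing the child fragments.} We replace them one at a time. Let $g$ be a child fragment at $y$ with region $U'$ and growing part $C'$. Let $C\supseteq C'$ be the corresponding part of the current fragment at $x$, so $C\cap U'=C'$. Put $\delta'=w(C)-w(C')$ if $C$ is grown, and $\delta'=w(C)-w(C')+\delta$ if $C$ is growing. Then $\omega(g)+\delta'\in[l,u]$.

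By induction, some $g'\in\F_y$ with the same signature has $\omega(g')+\delta'\in[l,u]$. Let $C''$ be its growing part. Substitute the grown parts of $g'$ for those of $g$, and substitute $(C\setminus C')\cup C''$ for $C$.

The new sets are still disjoint and cover $U$. We have $C''\cap Y_y=U'\cap Y_y=C'\cap Y_y$, so $C''$ and $C'$ also agree on $Y_x$. Hence the new part is again the union of its group, and the links are unchanged. It is therefore connected. Its weight (plus $\delta$, if it is growing) lies in $[l,u]$ by the choice of $\delta'$. Its cost is the largest cost of its pieces, which is unchanged. The number and total cost of the grown parts are unchanged as well.

After all replacements we have a candidate $f'$ with the signature of $f$ and with $\omega(f')+\delta\in[l,u]$.
\end{proof}

\subsection{Running time analysis of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
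At the root, the fragments with region $V$ and $\omega(f)\in[l,u]$ are exactly the partitions with all weights in $[l,u]$. The signature determines $(k,c)$. By Lemma~\ref{lem:correct} with $\delta=0$, every attainable pair is found.

To bound the time, we count regions. A region $U$ at $x$ lies in one component $H$ of $G[V_x]$. The graph $H-U$ has fewer than $\kappa$ components, because each meets $Y_x$. Each such component $D$ is one side of a bond of $H$, since $H-D$ consists of the connected set $U$ and components adjacent to it. Thus $U$ is determined by $H$ and fewer than $\kappa$ sides of bonds of $H$.

The graph $H$ also excludes $K_{2,t}$ and $L_t$. By Theorem~\ref{thm:bonds}, there are polynomially many regions. Each has at most $n(nS+1)(S+1)$ signatures. By Lemma~\ref{lem:prune}, every $\F_x$ has size polynomial in $n$ and $S$. Finally, a candidate is built from at most $2\kappa$ stored fragments, in a constant number of ways.
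\end{proof}

\subsection{Extension to large costs and to the classical problems}\label{subsect:extension}

\begin{proof}[Proof of Theorem~\ref{thm:main}, case 1]
Let $s^*=\max_v s_v$. We may assume $s^*>0$. The optimal cost OPT is at least $s^*$. Put $\theta=\varepsilon s^*/n$ and $s'_v=\lceil s_v/\theta\rceil\leq\lceil n/\varepsilon\rceil$. Apply Theorem~\ref{thm:alg} with $l=0$ and $u=w_0$ to find a cheapest partition for the costs $s'$. We have $s_v\leq\theta s'_v\leq s_v+\theta$, and every partition has at most $n$ parts. Hence the original cost of this partition is at most $\mathrm{OPT}+n\theta\leq(1+\varepsilon)\mathrm{OPT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical} for tame classes]
Set all costs to $0$. Theorem~\ref{thm:alg} solves the range problem directly, and it solves the fewest-parts problem with $[l,u]=[0,w_0]$. For min-max, fix $l=0$ and find $u$ by binary search. For max-min, fix $u=w(V)$ and find $l$ by binary search.
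\end{proof}

\section{Counting the bonds}\label{sect:bonds}

We now prove Theorem~\ref{thm:bonds}. Let $G$ exclude $K_{2,t}$ and $L_t$ as minors, and fix a bond $\{A,B\}$. The edges between $A$ and $B$ are the \emph{cut edges}. We will show that they can be recovered from $G$ and a list of $O(t^{27})$ vertices and bits.

\subsection{Arranging the boundary into rails}

Let $\partial A\subseteq A$ and $\partial B\subseteq B$ be the sets of ends of cut edges. Define a graph $\Gamma_A$ on $\partial A$ by joining two vertices if $G[A]$ has a path between them with no inner vertex in $\partial A$. We say that such a path \emph{realizes} the edge. Since $A$ is connected, so is $\Gamma_A$. Define $\Gamma_B$ likewise. All statements in this section also hold with $A$ and $B$ exchanged.

A component of $G-(\partial A\cup\partial B)$ is called a \emph{pocket}. Each pocket lies inside $A$ or inside $B$. The neighbors of a pocket inside $A$ form a clique of $\Gamma_A$. A realizing path is either a single edge or has all its inner vertices in one pocket.

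The next lemma is a crude form of the known fact that a graph whose subtrees have few leaves has few branching vertices; see \cite{kw}.

\begin{lemma}\label{lem:rails}
The vertices of $\Gamma_A$ can be divided into at most $t^4$ sets, called \emph{rails}. Each rail is a single vertex, or an induced path whose vertices all have degree at most $2$ in $\Gamma_A$.
\end{lemma}

\begin{proof}
Suppose that a subtree of $\Gamma_A$ has at least $t$ leaves. Its non-leaf vertices, together with the inner vertices of paths realizing its edges, form a connected subset of $A$. This set avoids the leaves and is adjacent to each of them. So is $B$, and we obtain a $K_{2,t}$ minor. Hence every subtree has fewer than $t$ leaves. In particular, all degrees are below $t$.

Take a maximal set $Z_0$ of vertices of degree at least $3$ with pairwise distances at least $3$. The stars around them are vertex-disjoint, so they extend to a spanning tree. This tree has at least $|Z_0|$ leaves, and therefore $|Z_0|<t$. Every vertex of degree at least $3$ is within distance $2$ of $Z_0$, so there are at most $t^3$ such vertices.

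Let $Z$ be the set of these vertices, or one arbitrary vertex if there are none. Each component of $\Gamma_A-Z$ is adjacent to $Z$, and its vertices have degree at most $2$ in $\Gamma_A$. It is thus an induced path. Take these paths and the single vertices of $Z$ as rails. Their number is at most $t|Z|\leq t^4$.
\end{proof}

No pocket can realize two different edges of rails. Otherwise its neighbors would form a clique containing both edges. As their ends have degree at most $2$, the clique would be a triangle inside one rail, which is impossible. Consequently, the graph formed by the rails of both sides and the cut edges is a minor of $G$. It suffices to look for the forbidden minors in this graph.

An \emph{interval} is a nonempty subpath of a rail. For an interval $I$, let $N(I)$ be the set of vertices joined to $I$ by cut edges. Note that every vertex of $I$ is incident with a cut edge. Call $I$ \emph{focused} if $N(I)$ lies in one rail. In that case, the \emph{span} of $I$ is the shortest interval containing $N(I)$.

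Let $P$ and $Q$ be oriented rails on opposite sides. Two cut edges $pq'$ and $p'q$ \emph{cross} if $p<p'$ on $P$ and $q<q'$ on $Q$.

\begin{lemma}\label{lem:forbidden}
Let $I_1<\cdots<I_M$ be disjoint intervals of an oriented rail $P$, and let $Q$ be an oriented rail on the other side.
\begin{enumerate}
\item[(a)] Fewer than $t^9$ of the intervals $I_i$ are not focused.
\item[(b)] Let $J_1,\ldots,J_M$ be intervals of $Q$, each with at least two vertices, such that both ends of $J_i$ lie in $N(I_i)$. Then some $M/(2t)$ or more of them are pairwise disjoint.
\item[(c)] Let $J_1<\cdots<J_M$ be disjoint intervals of $Q$ such that, for each $i$, two cut edges between $I_i$ and $J_i$ cross. Then $M<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $t$ of the intervals were adjacent to the same two rails of the other side, we would have a $K_{2,t}$ minor. There are at most $t^8$ pairs of rails.

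(b) Suppose that $t$ of the intervals $J_i$ contain the same edge $e$. The corresponding $I_i$ are then adjacent to both components of $Q-e$, giving a $K_{2,t}$ minor. So every edge lies in fewer than $t$ of the $J_i$, and every vertex lies in fewer than $2t$. Greedy coloring from left to right divides them into at most $2t$ families of disjoint intervals.

(c) Let the crossing edges be $p_iq'_i$ and $p'_iq_i$, where $p_i<p'_i$ and $q_i<q'_i$. Cut $P$ just before each $p'_i$, obtaining paths $P_0,\ldots,P_M$. Cut $Q$ just before each $q'_i$, obtaining $Q_0,\ldots,Q_M$. The rails join $P_{i-1}$ to $P_i$ and $Q_{i-1}$ to $Q_i$. The crossing edges join $P_{i-1}$ to $Q_i$ and $Q_{i-1}$ to $P_i$. This is an $L_{M+1}$ minor.
\end{proof}

\subsection{Dividing a rail into clean intervals}

\begin{definition}
An interval $I$ is \emph{clean} if it is focused and its span $J$ satisfies the following conditions.
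\begin{enumerate}
\item[(i)] For some orientation of the two rails, no two cut edges between $I$ and $J$ cross.
\item[(ii)] Every cut edge at an inner vertex of $J$ has its other end in $I$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:unclean}
A rail has fewer than $9t^{23}$ pairwise disjoint intervals that are not clean.
\end{lemma}

\begin{proof}
Consider such a family on an oriented rail $P$. Fewer than $t^9$ members are not focused, by Lemma~\ref{lem:forbidden}(a). Suppose that $M$ of the others have their spans on the same rail $Q$. As there are at most $t^4$ choices of $Q$, it suffices to prove $M<8t^{19}$.

Each of these spans has at least two vertices, since otherwise (i) and (ii) hold trivially. By Lemma~\ref{lem:forbidden}(b), at least $M/(2t)$ of the spans are pairwise disjoint. Every sequence of $h$ distinct numbers has a monotone subsequence of length at least $\sqrt h$ (Erd\H{o}s--Szekeres). We may therefore orient $Q$ and select
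\[
I_1<\cdots<I_{M'}\quad\text{with spans}\quad J_1<\cdots<J_{M'},\qquad M'\geq\sqrt{M/(2t)}.
\]

By Lemma~\ref{lem:forbidden}(c), fewer than $t$ of these intervals violate (i). Each remaining $I_i$ violates (ii), so there is a cut edge $z_iy_i$ with $y_i$ an inner vertex of $J_i$ and $z_i\notin I_i$.

If $z_i\notin P$, then $J_i$ is not focused. This happens fewer than $t^9$ times, by Lemma~\ref{lem:forbidden}(a) applied to $Q$.

Let $M''$ be the number of remaining indices, those with $z_i\in P$. For each of them, let $I'_i$ be the shortest interval containing $I_i$ and $z_i$. It has at least two vertices, and both its ends lie in $N(J_i)$. By Lemma~\ref{lem:forbidden}(b) with the sides exchanged, at least $M''/(2t)$ of the $I'_i$ are pairwise disjoint. They appear in the same order as the $I_i$.

Moreover, two cut edges between $I'_i$ and $J_i$ cross. If $z_i$ precedes $I_i$, then $z_iy_i$ crosses an edge from $I_i$ to the first vertex of $J_i$. If $z_i$ follows $I_i$, it crosses an edge from $I_i$ to the last vertex of $J_i$. Lemma~\ref{lem:forbidden}(c) now gives $M''<2t^2$.

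Altogether $M'<t+t^9+2t^2\leq 2t^9$, and so $M<8t^{19}$.
\end{proof}

\subsection{Recovering the cut edges}

For an interval $I$, let $F(I)$ be the set of cut edges at its inner vertices.

\begin{lemma}\label{lem:decode}
Let $I=p_0p_1\cdots p_r$ be clean, with $r\geq2$. Let $J=q_0\cdots q_m$ be its span, oriented so that no two cut edges between $I$ and $J$ cross. Then $F(I)$ is determined by $G$, the vertices $p_0,p_1,p_r,q_0,q_m$, and one bit.
\end{lemma}

\begin{proof}
Let $D$ be the component of $G-\{p_0,p_r,q_0,q_m\}$ containing $p_1$. It is determined by the given vertices, and it contains all inner vertices of $I$. The bit tells whether $D$ meets $B$.

Let $D^*$ consist of the inner vertices of $I$ and $J$ and all pockets adjacent to them. An inner vertex $p_i$ has only the neighbors $p_{i-1},p_{i+1}$ in $\Gamma_A$, and these two are not adjacent. Hence the neighbors of a pocket adjacent to $p_i$ lie in $\{p_{i-1},p_i\}$ or in $\{p_i,p_{i+1}\}$. The same holds for $J$. Also, the cut edges at inner vertices of $I$ or $J$ run between $I$ and $J$, by cleanness. So all neighbors of $D^*$ lie in $D^*\cup I\cup J$, and therefore $D\subseteq D^*$.

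\medskip\noindent\emph{Case 1: $D\subseteq A$.} No inner vertex of $I$ is adjacent to an inner vertex of $J$. Thus $F(I)$ is the set of edges between $D$ and $\{q_0,q_m\}$.

\medskip\noindent\emph{Case 2: $D$ meets $B$.} Then $D$ contains a cut edge, and hence an inner vertex of $J$. It follows that $m\geq2$ and $D=D^*$. Realizing $I$ and $J$ gives two vertex-disjoint paths of $G$, one from $p_0$ to $p_r$ and one from $q_0$ to $q_m$, whose interiors are nonempty and lie in $D$.

Let $P^*,Q^*$ be \emph{any} two paths with these properties. We claim that $F(I)$ is the set of edges between the interior of $P^*$ and the vertices of $Q^*$. This proves the lemma, because such paths can be chosen without knowing the bond.

Let $\Sigma$ consist of $I$, $J$ and the cut edges between them. Suppressing the pocket vertices turns $P^*$ and $Q^*$ into disjoint paths of $\Sigma$. Consider a cut edge $p_iq_j$. Since no edge crosses it, $\Sigma$ has no edge between
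\[
\{p_a\mid a<i\}\cup\{q_b\mid b<j\}\quad\text{and}\quad\{p_a\mid a>i\}\cup\{q_b\mid b>j\}.
\]
So both paths meet $\{p_i,q_j\}$, and $p_i$ and $q_j$ lie on different paths. Thus neither path uses a cut edge, and the two paths of $\Sigma$ are $I$ and $J$. This means that $P^*\subseteq A$ and $Q^*\subseteq B$, with $P^*\cap\partial A=I$ and $Q^*\cap\partial B=J$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bonds}]
Scan each rail of each side. Remove the shortest prefix that is not clean and mark its last vertex. The rest of that prefix is clean or empty. Repeat until no such prefix exists, at which point the remainder is clean or empty.

By Lemma~\ref{lem:unclean}, this divides the rail into $O(t^{23})$ marked vertices and clean intervals. Mark the ends of these intervals too. Over all rails there are $O(t^{27})$ marked vertices and clean intervals.

Record each marked vertex and its side. For each clean interval $I$ that has an inner vertex, record the data of Lemma~\ref{lem:decode}. Every cut edge either joins two marked vertices on opposite sides or belongs to one of the sets $F(I)$. So the record determines the cut edges, and hence the bond. There are $n^{O(t^{27})}$ possible records.
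\end{proof}

\begin{remark}
The exponent must grow with $t$. Join two vertices by $t-1$ internally disjoint paths with $h\geq2$ edges each. This graph has at least $h^{t-1}$ bonds. Its cycle rank is $t-2$, which is smaller than those of $K_{2,t}$ and $L_t$, so it has neither as a minor.
\end{remark}

\section{Partition outside the tame classes}

This section supplies the hardness part of Theorem~\ref{thm:classical} and cases 2 and 3 of Theorem~\ref{thm:main}.

\subsection{Proofs of the hardness results}

The first reduction is the usual one for weighted partition problems; compare \cite{ito-tw}.

\begin{lemma}\label{lem:hard}
Let $\G$ be minor-closed and not tame. The four classical problems are NP-hard on $\G$. So is approximating Sum-of-Max partition within any ratio below $3/2$, even if all costs are $1$.
\end{lemma}

\begin{proof}
The class contains every $K_{2,m}$ or every $L_m$. Given positive integers $a_1,\ldots,a_m$ with sum $2W$, it is NP-complete to decide whether some of them sum to $W$ \cite{gj}. We may assume $m\geq2$ and $a_i\leq W$ for all $i$.

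In $K_{2,m}$, give the weights $a_i$ to the side with $m$ vertices. In $L_m$, give weight $a_i$ to one vertex of layer $i$. All other weights are $0$.

In both graphs, every division of the weighted vertices into two sets extends to a bond. In $K_{2,m}$, add one hub to each set. In $L_m$, put the two vertices of each layer on opposite sides. Hence a partition into two parts of weight $W$ exists if and only if the answer is yes.

Each classical problem decides this, with $k=2$ and $w_0=l=u=W$. With unit costs, the Sum-of-Max optimum is $2$ for a yes instance and at least $3$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, case 3]
It is NP-complete to decide whether a connected planar graph $H$ has a vertex cover of size at most $k$ that induces a connected subgraph \cite{gj-steiner}. Let $H$ have $m\geq2$ edges, and assume $k\leq|V(H)|$.

Subdivide each edge by a new vertex, called a \emph{terminal}. The resulting graph $H'$ has $N=|V(H)|+m$ vertices. Put $h=k+m\leq N$. A set of original vertices, together with all terminals, is connected in $H'$ exactly when it is a connected vertex cover of $H$. So the answer is yes if and only if some connected set of at most $h$ vertices of $H'$ contains all terminals.

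Let $c=\lceil2/\varepsilon\rceil$ and $M=N^c$. Take $M$ copies of $H'$, and identify the copies of one fixed terminal into a single vertex $r$. The result is planar and has $n\leq N^{c+1}$ vertices. Give all vertices weight $1$. Give the terminals cost $1$ and the other vertices cost $0$. Set $w_0=1+M(h-1)$.

For a yes instance, one part can hold all terminals and the remaining vertices can be singletons. The optimum is $1$.

For a no instance, consider the part containing $r$. Its intersection with each copy is connected. If it contains all terminals of a copy, it therefore has at least $h$ vertices other than $r$ in that copy. This happens for at most $M(h-1)/h$ copies. Each other copy contains a further part of cost $1$. The optimum thus exceeds
\[
M/h\geq N^{c-1}\geq n^{(c-1)/(c+1)}\geq n^{1-\varepsilon}.\qedhere
\]
\end{proof}

\subsection{A dynamic programming approach for bounded treewidth}

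A minor-closed class that misses a planar graph has bounded treewidth \cite{rs}. Together with Lemma~\ref{lem:hard}, the next theorem therefore proves case 2 of Theorem~\ref{thm:main}.

\begin{theorem}
On graphs of bounded treewidth, Sum-of-Max partition has a polynomial time $2$-approximation.
\end{theorem}

Rounding the weights relative to $w_0$ does not work. A slightly overweight star may have to lose many leaves, each of which becomes a new part. We round relative to the second heaviest vertex of each part instead.

\begin{proof}
Call a connected set $C$ \emph{nearly feasible} if it is a singleton, or if it has distinct \emph{witnesses} $a,b\in C$ such that $w_a\geq w_b\geq w_v$ for all other $v\in C$ and
\begin{equation}\label{eq:near}
w_a+w_b+\frac{w_b}{n}\sum_{v\in C\setminus\{a,b\}}\left\lfloor\frac{n\,w_v}{w_b}\right\rfloor\leq w_0 .
\end{equation}
If $w_b=0$, the sum is read as $0$. Every connected set of weight at most $w_0$ is nearly feasible. So a cheapest partition into nearly feasible parts costs at most OPT.

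A part $C$ with witnesses $a,b$ has $w(C)\leq w_0+w_b$. Take a spanning tree of $G[C]$ and delete an edge on its path from $a$ to $b$. Each of the two resulting parts misses a witness, so it weighs at most $w(C)-w_b\leq w_0$. Each costs no more than $C$. Splitting all non-singleton parts in this way gives a feasible partition of cost at most $2\,\mathrm{OPT}$.

It remains to find a cheapest partition into nearly feasible parts. We use the standard dynamic programming on a tree decomposition (compare \cite{ito-tw}), with the notation of section~\ref{sect:alg}. Label each part with its witnesses, or as a singleton, and restrict the partition to $V_x$. The parts missing $Y_x$ are finished. For each of the at most $\kappa$ other parts, the state at $x$ records:
\begin{enumerate}
\item its vertices in $Y_x$, and how they are distributed among its components in $G[V_x]$;
\item its label, and which witnesses it already contains;
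\item its contribution so far to the sum in \eqref{eq:near}, an integer in $[0,n^2]$;
\item its largest cost so far.
\end{enumerate}
There are $n^{O(\kappa)}$ states for fixed $\kappa$. For each, we keep the least total cost of finished parts.

The state at $x$ is determined by the states of the children and by the labeled grouping of $Y_x$. We require these to agree on shared vertices, and we count each shared vertex once. We reject a vertex that conflicts with the label of its part. We also reject a component that misses $Y_x$ but is not an entire part. When a part is finished, we check that it contains its witnesses and satisfies \eqref{eq:near}, unless it is a singleton, and we add its cost. The part containing the root bag is checked in the same way at the end. Trying all combinations takes polynomial time for fixed $\kappa$.
\end{proof}

\section{Summary}

On a minor-closed class, Sum-of-Max partition has an FPTAS, or has a best possible ratio between $3/2$ and $2$, or cannot be approximated within $n^{1-\varepsilon}$, assuming P$\neq$NP. The first case occurs exactly when the class misses some $K_{2,t}$ and some crossed ladder. Under the same assumption, these are exactly the minor-closed classes on which the four classical partition problems are polynomial. The reason is that their graphs have polynomially many bonds, which lets a dynamic programming handle one growing part at a time.

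Two quantitative questions remain open. One is the best ratio on graphs of bounded treewidth, which we have only placed between $3/2$ and $2$. The other is the true exponent in Theorem~\ref{thm:bonds}, which lies between $\Omega(t)$ and $O(t^{27})$.

\begin{thebibliography}{99}

\bibitem{grid} R.~Becker, I.~Lari, M.~Lucertini, B.~Simeone, Max-min partitioning of grid graphs into connected components, Networks 32 (1998) 115--125.

\bibitem{ladder} R.~Becker, I.~Lari, M.~Lucertini, B.~Simeone, A polynomial-time algorithm for max-min partitioning of ladders, Theory Comput. Syst. 34 (2001) 353--374.

\bibitem{minmax} R.~Becker, S.~Schach, Y.~Perl, A shifting algorithm for min-max tree partitioning, J. ACM 29 (1982) 58--67.

\bibitem{bodlaender} H.~Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996) 1305--1317.

\bibitem{bt} V.~Bouchitt\'e, I.~Todinca, Treewidth and minimum fill-in: grouping the minimal separators, SIAM J. Comput. 31 (2001) 212--232.

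\bibitem{buchin} M.~Buchin, L.~Selbach, Partitioning algorithms for weighted trees and cactus graphs, arXiv:2001.00204.

\bibitem{ding} G.~Ding, Graphs without large $K_{2,n}$-minors, arXiv:1702.01355.

\bibitem{gj-steiner} M.~Garey, D.~Johnson, The rectilinear Steiner tree problem is NP-complete, SIAM J. Appl. Math. 32 (1977) 826--834.

\bibitem{gj} M.~Garey, D.~Johnson, Computers and Intractability, Freeman, 1979.

\bibitem{ito-tree} T.~Ito, T.~Nishizeki, M.~Schr\"oder, T.~Uno, X.~Zhou, Partitioning a weighted tree into subtrees with weights in a given range, Algorithmica 62 (2012) 823--841.

\bibitem{ito-tw} T.~Ito, X.~Zhou, T.~Nishizeki, Partitioning a graph of bounded tree-width to connected subgraphs of almost uniform size, J. Discrete Algorithms 4 (2006) 142--154.

\bibitem{jin} K.~Jin, D.~Zhang, C.~Zhang, Sum-of-Max partition under a Knapsack constraint, Comput. Electr. Eng. 105 (2023) 108521; arXiv:2207.00768.

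\bibitem{kw} D.~Kleitman, D.~West, Spanning trees with many leaves, SIAM J. Discrete Math. 4 (1991) 99--106.

\bibitem{kundu} S.~Kundu, J.~Misra, A linear tree partitioning algorithm, SIAM J. Comput. 6 (1977) 151--154.

\bibitem{lukes} J.~Lukes, Efficient algorithm for the partitioning of trees, IBM J. Res. Dev. 18 (1974) 217--224.

\bibitem{luo} R.~Luo, T.~Zhu, K.~Jin, Sum-of-Max chain partition of a tree, arXiv:2503.11526.

\bibitem{maxmin} Y.~Perl, S.~Schach, Max-min tree partitioning, J. ACM 28 (1981) 5--15.

\bibitem{rs} N.~Robertson, P.~Seymour, Graph minors V: excluding a planar graph, J. Combin. Theory Ser. B 41 (1986) 92--114.

\end{thebibliography}

\end{document}
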